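# Group-Blind Scores for Downstream Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a score that is trained once, and then post-processed for many fairness constraints, has to read group membership. It does not, and we determine how many bits a *blind* score must report to compete, up to $\epsilon$, with every fair model in a class. The answer splits the standard notions of fairness in two. For false positive, false negative and statistical parity constraints it is $\Theta(\log(1/\epsilon))$: one weighted vote of models in the class, with group-dependent thresholds, serves every choice of protected groups and tolerances. For error parity and equalized odds it is $\Theta(1/\epsilon)$, attained by the predictions of a fixed committee of models. Neither upper bound depends on the class or on the number of groups. In the first case we also give an oracle-efficient learner for intersecting groups, whose output is post-processed without labels. Our constructions avoid calibration on products of groups and models. That condition underlies earlier guarantees, and we show that it requires $\Omega(1/\epsilon^2)$ bits.

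## 1 Introduction

Post-processing divides fair classification between two parties. One trains a score. The other chooses which groups to protect and how strictly, and turns scores into decisions. Globus-Harris et al. (2022) showed that this division need not cost accuracy. If a regression function $\hat f$ is suitably multicalibrated, then its post-processings compete with the best fair mixture of models from a class $\mathcal H$, even when the groups in $\mathcal G$ intersect.

Their $\hat f$ must be calibrated on the products $\mathcal G\times\mathcal H$, and it is built by reading each individual's groups. The party computing the score often cannot do this. A vendor may have demographic data for development and none at scoring time. The credit score thresholded by Hardt et al. (2016), for instance, is computed without race, although their optimality theorem concerns a regression function that conditions on it.

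A blind score could simply forward all the features and leave the learning to the second party. We ask whether a *short* blind score can be as useful as a multicalibrated one.

### 1.1 Our Results in Context

The obvious candidate fails. Post-processing the Bayes optimal blind regression function can be worse, by a constant, than a fair classifier that never sees the groups (Example 1). The obvious repair reports one prediction for each combination of groups, which gives $2^k$ numbers for $k$ groups. We show that the dependence on $k$ can be removed, and we find the optimal dependence on the tolerance $\epsilon$.

| What the blind score must support | Bits, in the worst case |
|---|---|
| False positive, false negative, or statistical parity | $\Theta(\log(1/\epsilon))$ |
| Error parity, or equalized odds | $\Theta(1/\epsilon)$ |
| $\epsilon$-multiaccuracy on $\mathcal G$, $\mathcal H$ and $\mathcal G\times\mathcal H$ | $\Omega(1/\epsilon^2)$ |

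**One Weighted Vote.** For each notion in the first row, the score can be a convex combination of models in $\mathcal H$, rounded to $O(1/\epsilon)$ levels. For every model in $\mathcal H$, randomized thresholds on this one score reproduce the model's constrained rate *exactly* in every intersection of groups, with at most $\epsilon$ more error (Theorem 2).

**Learning without Products of Groups and Models.** For the same notions, a blind score of $O(\log(1/\epsilon))$ bits can be learned oracle-efficiently, with sample complexity polynomial in the number of intersecting groups (Theorem 3). Its post-processing needs no labels and no oracle. The analysis replaces multicalibration on $\mathcal G\times\mathcal H$ with one inequality per model. This replacement is also valid in the original setting, where the score may read the groups.

**An Exponential Gap between Notions.** Globus-Harris et al. treat error parity by the same method as the other three notions. For blind scores it is exponentially more demanding, and so is equalized odds (Theorem 4). The lower bound is tight. Every class contains $O(1/\epsilon)$ models whose group-dependent mixtures approximate the group-wise confusion matrices of all the others (Theorem 5). We find these models as the winners of an election. No analysis that passes through multiaccuracy on $\mathcal G\times\mathcal H$ can reach either of our upper bounds (Theorem 6).

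Thus the scoring party can do without group membership at prediction time. How much it must report depends sharply on the kind of constraint that may be imposed later.

### 1.2 Additional Related Work

Multicalibration is due to Hébert-Johnson et al. (2018), and omniprediction to Gopalan et al. (2022). Gopalan et al. (2023) derive omniprediction from calibration together with multiaccuracy, and our Lemma 2 has the same two-part form. Hu et al. (2023) extend this approach to constrained problems. They require both properties within each group, so Theorem 6 applies to their condition as well.

Our Algorithm 1 adapts the Isotron of Kalai and Sastry (2009) and its analysis by Hu, Tian and Yang (2025), who alternate gradient steps with isotonic regression to obtain omnipredictors. Bateni et al. (2026) obtain a single-index omnipredictor from a fixed point of such an update, and Theorem 2 uses a fixed point of the same kind. These works concern unconstrained losses. We let the link function read groups that the score cannot, weight the regression according to the fairness notion, and identify the constraints for which this suffices.

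Woodworth et al. (2017) show that post-processing one binary classifier can be far from optimal. Theorem 5 bounds the loss when several are available. Chen et al. (2024) and Xian and Zhao (2024) make the *decision* blind, using auxiliary predictions whose dimension grows with the number of groups. Hou and Zhang (2024) study the statistical cost of blind decisions. Our committee comes from the stable committee theorem of Jiang et al. (2020), a relative of the Condorcet winning sets of Elkind et al. (2015). To our knowledge, the length of a blind score for downstream fairness has not been studied before.

### 1.3 Limitations

Group membership is still used in training and in the final decision. Its use in the decision cannot be removed while keeping scores short (Remark 2), so our results do not help where that use is prohibited. A blind score may also reveal group membership through correlated features.

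Theorem 2 is an existence result. Our efficient learner outputs a random choice among several votes, and its post-processings need not be monotone in the vote. Like the learner of Globus-Harris et al., it uses an optimization oracle for thresholds of the group indicators. For the committee we prove a sample bound on finite domains, but give no efficient algorithm. We report no experiments.

## 2 Preliminaries

An individual is a triple $(x,z,y)\sim\mathcal D$, with features $x\in\mathcal X$, a group membership vector $z\in\{0,1\}^k$, and a label $y\in\{0,1\}$. The groups may intersect arbitrarily. A *cell* is an event $\{z=u\}$. We assume nothing about the dependence between $x$ and $z$. The setting of Globus-Harris et al. is the case in which $x$ determines $z$.

Let $\mathcal H$ be a class of models $h:\mathcal X\to\{0,1\}$. We identify a randomized classifier with its probability of predicting 1, so the set $\Delta\mathcal H$ of mixtures is the convex hull of $\mathcal H$. The error of a classifier is
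$$\mathrm{err}(h)=\mathbb E[y-(2y-1)h].$$

**Definition 1 (Rate notions).** Given $a_0,a_1\in[0,1]$, not both zero, let $q(v)=a_0(1-v)+a_1v$. The disparity of $h$ on group $g$ is
$$D_g(h)=\mathbb E[(z_g-\beta_g)\,q(y)\,h],\qquad \beta_g=\frac{\mathbb E[z_gq(y)]}{\mathbb E[q(y)]}.$$
The weights $(1,0)$, $(0,1)$ and $(1,1)$ give false positive, false negative and statistical parity.

**Definition 2 (Cost notions).** Given $c_0,c_1\in(0,1]$, the disparity of $h$ on group $g$ is
$$D_g(h)=\mathbb E[(z_g-\beta_g)\,c_y\,|h-y|],\qquad \beta_g=\Pr[z_g=1].$$
The costs $(1,1)$ give error parity.

For the four named notions, $|D_g|$ is the mass-weighted gap between a group and the population that Globus-Harris et al. constrain. A *task* is a vector $\gamma\in[0,1]^k$. We call $h$ *$\gamma$-fair* if $|D_g(h)|\le\gamma_g$ for all $g$, so $\gamma_g=1$ leaves group $g$ unprotected. *Equalized odds* imposes the false positive and false negative constraints together.

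**Remark 1.** Up to scaling and a term that does not depend on the classifier, every linear statistic of the confusion matrix has one of these two forms. It is a cost if true and false positives have coefficients of strictly opposite signs, and a rate otherwise.

**Definition 3 (Blind score).** A *blind score* is a possibly randomized map $S$ from $\mathcal X$ to a finite set $\Sigma$. Its *length* is $\log_2|\Sigma|$. A *post-processing* is a classifier of the form $\hat h(S,z)$.

**Definition 4 (Sufficiency).** A blind score is *$\epsilon$-sufficient* for a notion if, for every task $\gamma$ and every $\gamma$-fair $h\in\Delta\mathcal H$, some post-processing is $(\gamma+\epsilon)$-fair and has error at most $\mathrm{err}(h)+\epsilon$. Let $B(\epsilon)$ be the least $b$ such that, for all $k$, $\mathcal D$ and $\mathcal H$, an $\epsilon$-sufficient blind score of length at most $b$ exists.

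The next two sections establish the following dichotomy.

**Theorem 1.** *For every rate notion, $B(\epsilon)=\Theta(\log(1/\epsilon))$. For every cost notion, and for equalized odds, $B(\epsilon)=\Theta(1/\epsilon)$. The implied constants depend only on the notion.*

## 3 The Structure of a Blind Score for Rate Notions

We first check that the best blind estimate of the label is the wrong score.

**Example 1.** Consider twelve equally likely individuals, with the following counts.

| | $z=0,\,y=0$ | $z=0,\,y=1$ | $z=1,\,y=0$ | $z=1,\,y=1$ |
|---|---|---|---|---|
| $x=1$ | 0 | 0 | 0 | 2 |
| $x=2$ | 2 | 1 | 0 | 1 |
| $x=3$ | 1 | 0 | 1 | 2 |
| $x=4$ | 2 | 0 | 0 | 0 |

Accepting $x\in\{1,2\}$ satisfies exact statistical parity and makes 4 mistakes. The score $\mathbb E[y\mid x]$ merges $x=2$ with $x=3$. Its most accurate post-processing accepts exactly when $z=1$, and makes 2 mistakes. Reaching parity from there requires changing at least 6 decisions in expectation, and each change adds at least half a mistake. So every fair post-processing makes at least 5 mistakes.

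A useful blind score must rank people well within groups. The following lemma measures how well it has to do so. It splits the gain $2y-1$ from accepting someone into a multiple of the constrained quantity $q(y)$ and a residual.

**Lemma 1.** *Let $\sigma$ and $\theta$ be bounded random variables, and put $r=2y-1-q(y)\sigma$. Suppose $\hat h=1$ where $\sigma>\theta$ and $\hat h=0$ where $\sigma<\theta$. Then every classifier $h$ satisfies*
$$\mathrm{err}(\hat h)-\mathrm{err}(h)+\mathbb E[\theta\, q(y)(\hat h-h)]\le\mathbb E[rh]-\mathbb E[r\hat h].$$

*Proof.* The left side minus the right side equals $\mathbb E[q(y)(h-\hat h)(\sigma-\theta)]$. The integrand is nonpositive because $q(y)\ge0$. ∎

The task enters through the group-dependent threshold $\theta$. On the right side, the competitor $h$ appears only through $\mathbb E[rh]$, and is never multiplied by a group indicator. For a cost notion the analogue of $q$ changes sign, and the argument fails.

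Write $R_m=\{0,1/m,\dots,1\}$. The *random rounding* of $s\in[0,1]$ takes the value $v\in R_m$ with probability $\max(0,1-m|s-v|)$.

**Theorem 2.** *Fix a rate notion, a distribution $\mathcal D$, a finite class $\mathcal H$ and an integer $m\ge1$. There is a weighted vote $s\in\Delta\mathcal H$ whose random rounding $S$ has the following property. For every $h\in\Delta\mathcal H$ there is a post-processing $\hat h$, which in each cell is a mixture of two rules of the form $\mathbf 1[S\ge v]$, such that*
$$\mathbb E\big[q(y)\hat h\,\mathbf 1[z=u]\big]=\mathbb E\big[q(y)h\,\mathbf 1[z=u]\big]\quad\text{for all }u,\qquad \mathrm{err}(\hat h)\le\mathrm{err}(h)+\frac2m.$$
*In particular, $D_g(\hat h)=D_g(h)$ for every group.*

*Proof Sketch.* Fit $\sigma$ by weighted isotonic regression on $S$, separately in each cell. The residual is then orthogonal to every threshold of $\sigma$, and has nonpositive correlation with $S$. Choose the vote as a fixed point, so that it puts weight only on the models most correlated with its own residual. Then no model has correlation above the rounding error, and Lemma 1 applies. Appendix A.1 gives the full proof.

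The length $\log_2(1/\epsilon)+O(1)$ is optimal up to a factor of two, even with one group.

**Proposition 1.** *For every rate notion, $B(\epsilon)\ge\frac12\log_2(1/\epsilon)-O(1)$.*

### 3.1 Learning a blind score for intersecting groups

With $2^k$ cells, we cannot fit a separate regression in each. We instead learn a regression function $\hat f=F(S,z)\in[0,1]$, and post-process it by the primal/dual method of Globus-Harris et al. Like them, we treat the $k$ constants $\beta_g$ as known.

Let $\epsilon\le1/16$, with $1/\epsilon$ an integer. To avoid dividing by zero, let $\tilde q$ have weights $\tilde a_y=\max(a_y,\epsilon)$. Define $\tilde D_g$ by using $\tilde q$ in place of $q$, with $\beta_g$ unchanged. Then $|\tilde D_g-D_g|\le\epsilon$ for every classifier. Given $\hat f$, put
$$\sigma=\frac{2\hat f-1}{\tilde q(\hat f)},\qquad r=2y-1-\tilde q(y)\sigma=(\tilde a_0+\tilde a_1)\frac{y-\hat f}{\tilde q(\hat f)}.\tag{1}$$
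The last equality can be checked at $y=0$ and $y=1$. It shows that $|r|\le2/\epsilon$.

**Definition 5 (Threshold tests).** For $\lambda\in\mathbb R^k$, let $\hat h_\lambda=\mathbf 1[\sigma\ge\langle\lambda,z-\beta\rangle]$. Let $\mathcal W(\hat f)$ consist of the constant 1 and, for all $\lambda$ and $g$, the functions
$$\hat h_\lambda,\qquad z_g\hat h_\lambda,\qquad \frac{\epsilon}{\tilde q(\hat f)}\hat h_\lambda .$$

These tests take values in $[0,1]$ and depend only on $(\hat f,z)$. They play the role of joint multicalibration in the work of Globus-Harris et al.

**Lemma 2.** *Suppose that*

*(i) $|\mathbb E[(y-\hat f)w]|\le\epsilon^2$ for all $w\in\mathcal W(\hat f)$, and*

*(ii) $\mathbb E[rh]\le7\epsilon$ for all $h\in\mathcal H$.*

*Given a task $\gamma$, one can compute a mixture $\bar h$ of rules $\hat h_\lambda$ from unlabeled samples, in time $\mathrm{poly}(k,1/\epsilon,\log(1/\delta))$ counting each evaluation of $\hat f$ as one step, such that the following holds with probability $1-\delta$. If $h\in\Delta\mathcal H$ is $\gamma$-fair, then $\bar h$ is $(\gamma+4\epsilon)$-fair and $\mathrm{err}(\bar h)\le\mathrm{err}(h)+16\epsilon$.*

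Algorithm 1 achieves both conditions by replacing the fixed point with gradient ascent on the vote.

> **Algorithm 1: Learning a blind score**
>
> Set $T=\epsilon^{-4}$, $\eta=\epsilon^3/2$ and $\kappa=\epsilon^4/2$. Choose any $s_1\in\mathcal H$. For $t=1,\dots,T$:
>
> 1. Let $S_t$ be $s_t(x)$ rounded down to a multiple of $\epsilon^2$.
> 2. Find $\hat f_t=F_t(S_t,z)$ such that $|\mathbb E[(y-\hat f_t)w]|\le\epsilon^2$ for all $w\in\mathcal W(\hat f_t)$ and for $w=\epsilon S_t/\tilde q(\hat f_t)$. Let $r_t$ be its residual, as in (1).
> 3. Put $v_t=s_t+\eta r_t$. Find $s_{t+1}\in\Delta\mathcal H$ such that $\mathbb E[(v_t-s_{t+1})(h-s_{t+1})]\le\kappa$ for all $h\in\mathcal H$.
>
> **Output:** the score $S=(\tau,S_\tau)$, where $\tau$ is drawn uniformly from $\{1,\dots,T\}$ for each individual, and the regression function $\hat f=F_\tau(S_\tau,z)$.

A *weighted ERM oracle* for a class takes a sample with real weights and returns a member maximizing the weighted sum of its predictions.

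**Theorem 3.** *Algorithm 1 outputs a blind score of length at most $6\log_2(1/\epsilon)+1$, and a regression function satisfying conditions (i) and (ii) of Lemma 2.*

*If $\mathcal H$ has VC dimension $d$, the algorithm can be implemented with success probability $1-\delta$ using $\mathrm{poly}(d,k,1/\epsilon,\log(1/\delta))$ samples and time. It makes $O(\epsilon^{-8})$ calls to a weighted ERM oracle for $\mathcal H$, and $O(k\epsilon^{-8})$ calls to one for the rules $\hat h_\lambda$.*

Appendix A.2 proves Lemma 2 and the first part of Theorem 3. Appendix B gives the implementation.

## 4 Cost Notions and Equalized Odds

Under a rate constraint, a post-processing can make up for poor accuracy in one group with better accuracy in another. A cost constraint prevents this exchange, so the score must be informative about whichever group is later protected.

**Theorem 4.** *Fix a cost notion and let $c=\min(c_0,c_1)$, or fix equalized odds and let $c=1$. Suppose $k\le c^2/(400\epsilon)$. There is an instance with $k$ disjoint groups and $k$ models that has the following property. For every blind score of length at most $k/6$, there are a task $\gamma$ protecting one group and a $\gamma$-fair $h\in\mathcal H$ such that every $(\gamma+\epsilon)$-fair post-processing has error at least $\mathrm{err}(h)+c/10$.*

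The excess error is a constant, and the bound holds even when $\mathcal D$ is known.

For the matching upper bound, define the *profile* of a classifier to be
$$\Phi(h)=\Big(\mathbb E\big[h\,\mathbf 1[z=u,\ y=b]\big]\Big)_{u\in\{0,1\}^k,\ b\in\{0,1\}}.$$
The profile determines the confusion matrix in every cell. The error, and every disparity in Definitions 1 and 2, are 1-Lipschitz functions of $\Phi$ in the $\ell_1$ norm.

**Theorem 5.** *For every $\mathcal D$, every finite $\mathcal H$ and every $n\ge1$, there are $h_1,\dots,h_n\in\mathcal H$ with the following property. For each $h\in\Delta\mathcal H$ there are probability vectors $\omega(u)$, one for each cell, such that $\hat h=\sum_i\omega_i(z)h_i(x)$ satisfies*
$$\|\Phi(\hat h)-\Phi(h)\|_1\le143/n.$$

The $n$-bit score $(h_1(x),\dots,h_n(x))$ therefore serves all of our notions, and any combination of them.

*Proof Sketch.* In each cell, a model is a point in the plane, given by its masses of false and true positives. We hold an election whose candidates are the models. A voter is a random cell together with a random direction, and ranks models by how far they lie in that direction. If a model is far from the convex hull of a committee in a typical cell, then many voters prefer it to the entire committee. A stable committee rules this out. Appendix A.3 gives the full proof.

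### 4.1 Comparison with a multicalibrated regression function

One might instead send enough bits for the second party to evaluate a multicalibrated $\hat f$. This takes more bits, even if we ask only for multiaccuracy.

**Theorem 6.** *Let $k\le1/(2592\alpha^2)$ be odd. There is an instance with $k$ groups and $k$ models that has the following property. If $\hat f=F(S,z)\in[0,1]$ satisfies $|\mathbb E[(y-\hat f)w]|\le\alpha$ for every $w$ of the form $1$, $z_g$, $h$ or $z_gh$ with $h\in\mathcal H$, then the blind score $S$ has length at least $k/12$.*

These inequalities follow from the hypotheses of Globus-Harris et al. and from those of Hu et al. (2023). Their guarantees take $\alpha=O(\epsilon^2)$ and $\alpha=O(\epsilon)$, respectively.

**Remark 2.** If the decision must also be blind, then statistical parity requires $\Omega(k)$ bits at constant $\epsilon$. The example is at the end of Appendix A.3.

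## References

- M. Bateni, Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz, S. Taherijam. Omniprediction with the minimum number of linear scores. arXiv:2611.30625, 2026.
- W. Chen, Y. Klochkov, Y. Liu. Post-hoc bias scoring is optimal for fair classification. ICLR, 2024.
- E. Elkind, J. Lang, A. Saffidine. Condorcet winning sets. *Social Choice and Welfare*, 2015.
- I. Globus-Harris, V. Gupta, C. Jung, M. Kearns, J. Morgenstern, A. Roth. Multicalibrated regression for downstream fairness. arXiv:2209.07312, 2022.
- P. Gopalan, L. Hu, M. Kim, O. Reingold, U. Wieder. Loss minimization through the lens of outcome indistinguishability. ITCS, 2023.
- P. Gopalan, A. Kalai, O. Reingold, V. Sharan, U. Wieder. Omnipredictors. ITCS, 2022.
- M. Hardt, E. Price, N. Srebro. Equality of opportunity in supervised learning. NeurIPS, 2016.
- M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
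- Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML, 2018.
- X. Hou, L. Zhang. Finite-sample and distribution-free fair classification: optimal trade-off between excess risk and fairness, and the cost of group-blindness. arXiv:2410.16477, 2024.
- L. Hu, I. Livni-Navon, O. Reingold, C. Yang. Omnipredictors for constrained optimization. ICML, 2023.
- L. Hu, K. Tian, C. Yang. Omnipredicting single-index models with multi-index models. STOC, 2025.
- Z. Jiang, K. Munagala, K. Wang. Approximately stable committee selection. STOC, 2020.
- A. Kalai, R. Sastry. The Isotron algorithm: high-dimensional isotonic regression. COLT, 2009.
- B. Woodworth, S. Gunasekar, M. Ohannessian, N. Srebro. Learning non-discriminatory predictors. COLT, 2017.
- R. Xian, H. Zhao. A unified post-processing framework for group fairness in classification. arXiv:2405.04025, 2024.
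- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## A Expanded Proofs

### A.1 Proofs from Section 3

**Proof of Theorem 2.** Assume first that $a_0,a_1>0$. Let $M=1/\min(a_0,a_1)$ and $Y=(2y-1)/q(y)\in[-M,M]$. Let $K$ be the compact convex set of functions $\sigma:R_m\times\{0,1\}^k\to[-M,M]$ that are nondecreasing in their first argument.

*The fixed point.* For a probability vector $\mu$ on $\mathcal H$, let $s_\mu=\sum_h\mu_hh$ and let $S_\mu$ be its random rounding. Put $r_{\mu,\sigma}=2y-1-q(y)\sigma(S_\mu,z)$. Consider the correspondence
$$(\mu,\sigma)\ \mapsto\ \arg\max_{\mu'}\mathbb E[r_{\mu,\sigma}s_{\mu'}]\ \times\ \arg\min_{\sigma'\in K}\mathbb E\big[q(y)(Y-\sigma'(S_\mu,z))^2\big].$$
The rounding probabilities are Lipschitz in $\mu$, so both objectives are jointly continuous. The first is linear in $\mu'$ and the second is convex in $\sigma'$. The correspondence therefore has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point $(\mu,\sigma)$. Write $s$, $S$ and $r$ for the associated objects, and abbreviate $\sigma(S,z)$ to $\sigma$.

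*Properties of the residual.* Clipping to $[-M,M]$ preserves monotonicity and cannot increase the squared loss. Hence $\sigma$ minimizes that loss among all real functions that are nondecreasing in $S$. The derivative of the loss in a direction $\psi(S,z)$ is $-2\mathbb E[r\psi]$.

The function $\sigma+tS$ is nondecreasing in $S$ for $t\ge0$. Since $\sigma$ takes finitely many values, the same is true of $\sigma+t\chi(\sigma,z)$ for any function $\chi$ and all sufficiently small $|t|$. Thus
$$\mathbb E[rS]\le0,\qquad\mathbb E[r\,\chi(\sigma,z)]=0\quad\text{for every }\chi.\tag{2}$$
Taking $\chi=\mathrm{sign}(\sigma)$ gives $\mathbb E[q(y)|\sigma|]\le1$, and so $\mathbb E|r|\le2$. By the optimality of $\mu$, every $h\in\Delta\mathcal H$ satisfies
$$\mathbb E[rh]\le\mathbb E[rs]\le\mathbb E[rS]+\frac{\mathbb E|r|}{m}\le\frac2m.\tag{3}$$

*The post-processing.* Fix $h\in\Delta\mathcal H$. In each cell $u$, accept individuals in decreasing order of $\sigma$, randomizing on the last level set, until the accepted $q(y)$-weighted mass equals that of $h$. Let $\theta_u$ be the value of $\sigma$ on that level set.

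The resulting $\hat h$ is a function of $(\sigma,z)$, so $\mathbb E[r\hat h]=0$ by (2). In each cell it is nondecreasing in $S$ and takes at most one fractional value, so it is a mixture of two thresholds on $S$. Since the masses agree in every cell, $\mathbb E[\theta_zq(y)(\hat h-h)]=0$. Lemma 1 and (3) now give $\mathrm{err}(\hat h)-\mathrm{err}(h)\le2/m$.

*Zero weights.* Apply the argument to the weights $\max(a_y,1/j)$ for $j=1,2,\dots$. Pass to a subsequence along which the vectors $\mu_j$ converge to some $\mu$. For a given $h$, pass to a further subsequence along which its post-processings converge. This is possible because the cell-wise mixtures of two thresholds form a compact set. Every expectation in the statement is jointly continuous in $\mu$, the weights and the post-processing. The conclusion therefore holds for $s_\mu$, which was chosen before $h$. ∎

**Proof of Proposition 1.** Let $x$ be uniform on $[1/4,3/4]$, with $\Pr[y=1\mid x]=x$ and one group $z=\mathbf 1[x>1/2]$. Let $\mathcal H$ contain all measurable classifiers, and define
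$$V(\lambda)=\min_h\{\mathrm{err}(h)+\lambda D(h)\}.$$
A minimizer $h_\lambda$ accepts when $(2x-1)/q(x)\ge\lambda(z-\beta)$. The left side is smooth, has positive derivative and vanishes at $x=1/2$. Also $0<\beta<1$. As $\lambda$ increases from 0, the cutoff inside the group rises and the cutoff outside it falls, both at positive speed. So there is a constant $\lambda_0\in(0,1]$ such that, on $[0,\lambda_0]$, the derivative $V'(\lambda)=D(h_\lambda)$ is positive and $V''$ is at most a negative constant.

Let $S$ be $\epsilon$-sufficient, and let $V_S(\lambda)$ be the same minimum taken over post-processings. Sufficiency for the task $\gamma=D(h_\lambda)$ gives $V\le V_S\le V+2\epsilon$ on $[0,\lambda_0]$.

The function $V_S$ is piecewise linear, with at most one breakpoint for each value of $(S,z)$. It is therefore linear on a subinterval of length $\lambda_0/(2|\Sigma|+1)$. Strong concavity of $V$ on that subinterval gives $\epsilon=\Omega(|\Sigma|^{-2})$. ∎

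### A.2 Proofs from Section 3.1

**Proof of Lemma 2.** Throughout, $\lambda$ ranges over $\|\lambda\|_1\le1/\epsilon$. Define
$$L(h,\lambda)=\mathrm{err}(h)+\sum_g\Big(\lambda_g\tilde D_g(h)-|\lambda_g|(\gamma_g+\epsilon)\Big).$$
Let $\hat L$ be the same expression with $y$ replaced by $\hat f$, and with $\beta$ unchanged. It is affine in $h$ and concave in $\lambda$, and $\hat h_\lambda$ minimizes $\hat L(\cdot,\lambda)$ pointwise.

Run projected online gradient ascent on $\lambda$ against these best responses, and let $\bar h$ be the average response. The domain has diameter $O(1/\epsilon)$ and the supergradients have norm $O(\sqrt k)$. After $N$ rounds the average regret is therefore $O(\sqrt{k/N}/\epsilon)$ (Zinkevich, 2003), which is at most $\epsilon/2$ for some $N=O(k/\epsilon^4)$.

Estimate each supergradient from fresh unlabeled samples, to within $\epsilon^2/4$ in every coordinate. Polynomially many samples achieve this in all rounds with probability $1-\delta$, and the estimation error adds at most $\epsilon/2$ to the average regret. Hence
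$$\max_\lambda\hat L(\bar h,\lambda)\le\max_\lambda\hat L(\hat h_\lambda,\lambda)+\epsilon.\tag{4}$$

Let $h'$ be any mixture of the rules $\hat h_\lambda$. By (i), replacing $y$ with $\hat f$ changes its error by
$$|\mathbb E[(y-\hat f)(1-2h')]|\le3\epsilon^2,$$
and changes $\tilde D_g(h')$ by
$$|\tilde a_1-\tilde a_0|\cdot|\mathbb E[(y-\hat f)(z_g-\beta_g)h']|\le2\epsilon^2.$$
Thus
$$|L(h',\lambda)-\hat L(h',\lambda)|\le3\epsilon^2+2\epsilon\le3\epsilon.\tag{5}$$

Now let $h\in\Delta\mathcal H$ be $\gamma$-fair, so that $L(h,\lambda)\le\mathrm{err}(h)$. By (1) and (i), $|\mathbb E[r\hat h_\lambda]|\le2\epsilon$. Apply Lemma 1 with $\tilde q$ and $\theta=\langle\lambda,z-\beta\rangle$. Together with (ii), it gives
$$L(\hat h_\lambda,\lambda)\le L(h,\lambda)+7\epsilon+2\epsilon\le\mathrm{err}(h)+9\epsilon.\tag{6}$$
Combining (4), (6) and two applications of (5),
$$\mathrm{err}(\bar h)+\frac1\epsilon\max_g\big(|\tilde D_g(\bar h)|-\gamma_g-\epsilon\big)_+=\max_\lambda L(\bar h,\lambda)\le\mathrm{err}(h)+16\epsilon.$$
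This proves the error bound. The right side is at most 2, so $|\tilde D_g(\bar h)|\le\gamma_g+3\epsilon$, and hence $|D_g(\bar h)|\le\gamma_g+4\epsilon$. ∎

**Proof of Theorem 3, first part.** The score takes at most $T(\epsilon^{-2}+1)\le2\epsilon^{-6}$ values. Each test in $\mathcal W$ is a fixed function of the prediction and $z$. The bias of $\hat f$ on a test is therefore the average of the biases of the $\hat f_t$, which proves (i).

For (ii), write $\|\cdot\|$ for the $L_2(\mathcal D)$ norm and fix $h\in\mathcal H$. Step 3 gives
$$\|v_t-h\|^2\ge\|s_{t+1}-h\|^2-2\mathbb E[(v_t-s_{t+1})(h-s_{t+1})]\ge\|s_{t+1}-h\|^2-2\kappa.$$
Since $|r_t|\le2/\epsilon$, we also have
$$\|v_t-h\|^2\le\|s_t-h\|^2-2\eta\,\mathbb E[r_t(h-s_t)]+4\eta^2/\epsilon^2.$$
Summing over $t$ and using $\|s_1-h\|\le1$,
$$\frac1T\sum_t\mathbb E[r_t(h-s_t)]\le\frac1{2\eta T}+\frac{2\eta}{\epsilon^2}+\frac\kappa\eta=3\epsilon.$$
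By (1), the additional test in Step 2 gives $\mathbb E[r_tS_t]\le2\epsilon$. Since $|s_t-S_t|\le\epsilon^2$, it follows that $\mathbb E[r_ts_t]\le4\epsilon$. Hence $\mathbb E[rh]=\frac1T\sum_t\mathbb E[r_th]\le7\epsilon$. ∎

### A.3 Proofs from Section 4

We use the following standard consequence of Fano's inequality.

**Lemma 3.** *If $x$ is uniform on $\{0,1\}^k$ and $S$ has length at most $k/6$, then there is a coordinate $j$ such that every guess of $x_j$ from $S$ errs with probability at least $1/4$.*

*Proof.* The coordinates are independent, so $\sum_jI(x_j;S)\le I(x;S)\le k/6$ bits. Some $j$ therefore has $H(x_j\mid S)\ge5/6$. This exceeds the binary entropy of $1/4$, so Fano's inequality gives the claim. ∎

**Proof of Theorem 4.** Let $\rho=c/10$, so that $\epsilon\le\rho^2/(4k)$. There are two kinds of individual, and the features reveal the kind.

- With probability $1-\rho$ the individual is *easy*. The feature is a fair bit equal to $y$, and the individual belongs to no group.
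- With probability $\rho$ the individual is *hard*. The features $x$ are uniform on $\{0,1\}^k$. The individual belongs to one group $g$, chosen uniformly and independently of $x$, and $y=x_g$.

The model $h_j$ predicts correctly on easy individuals and predicts $x_j$ on hard ones. It has error at most $\rho/2$ and makes no mistakes in group $j$.

Given $S$, choose $j$ by applying Lemma 3 to the hard individuals. Among them the group is independent of $(x,S)$. So every post-processing $\hat h$ has error at least $1/4$ within group $j$.

For a cost notion, let $\mathrm{cost}$ and $\mathrm{cost}_j$ denote the mean of $c_y|h-y|$ in the population and in group $j$. Then $D_j=(\rho/k)(\mathrm{cost}_j-\mathrm{cost})$. Take $\gamma_j=\rho^2/(2k)$ and leave the other groups unprotected, so that $h_j$ is $\gamma$-fair. If $\hat h$ is $(\gamma+\epsilon)$-fair, then $|D_j(\hat h)|\le\rho^2/k$, and
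$$\mathrm{err}(\hat h)\ge\mathrm{cost}(\hat h)\ge\mathrm{cost}_j(\hat h)-\rho\ge\frac c4-\rho=\frac{3\rho}2\ge\mathrm{err}(h_j)+\rho.\tag{7}$$

For equalized odds take $\gamma_j=\rho^2/(4k)$. The false positives and the false negatives of $h_j$ each have mass at most $\rho/4$, so $h_j$ is $\gamma$-fair. Since $y$ is independent of $z$, all notions have $\beta_j=\rho/k$. The error disparity is therefore the difference of the two rate disparities. A $(\gamma+\epsilon)$-fair $\hat h$ has error disparity at most $2(\gamma_j+\epsilon)\le\rho^2/k$ in absolute value, and (7) applies again. ∎

For Theorem 5 we use the following result, specialized to candidates of unit weight and to deviations to a single candidate.

**Theorem 7 (Jiang et al., 2020, Theorem 1).** *Suppose that each of finitely many voters ranks a finite set of candidates. For every $n\ge1$ there is a committee of at most $n$ candidates such that, for each candidate $h$, at most a $32/n$ fraction of the voters rank $h$ above every member of the committee.*

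The same holds for any distribution over rankings. To see this, approximate the distribution by rational ones, and take a committee that occurs infinitely often.

**Proof of Theorem 5.** For each cell $u$ of positive probability, let
$$\phi_u(h)=\big(\mathbb E[h(1-y)\mid z=u],\ \mathbb E[hy\mid z=u]\big)\in\mathbb R^2.$$
For fixed $u$, these points lie in a rectangle whose width and height sum to 1. Any two of them are thus within Euclidean distance 1.

A voter is a pair $(u,\theta)$, where $u$ has the law of $z$ and $\theta$ is an independent uniform unit vector. The voter ranks $\mathcal H$ by $\langle\theta,\phi_u(h)\rangle$, breaking ties in a fixed order. Take the committee from Theorem 7, and pad it to a list $h_1,\dots,h_n$.

Fix $h\in\mathcal H$. Let $p_u=\sum_i\omega_i(u)\phi_u(h_i)$ be the point of the committee's convex hull nearest to $\phi_u(h)$, and let $e_u=\|\phi_u(h)-p_u\|_2$. If $e_u>0$, put $\theta_u=(\phi_u(h)-p_u)/e_u$. Because $p_u$ is the nearest point,
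$$\langle\theta_u,\phi_u(h)-\phi_u(h_i)\rangle\ge e_u\quad\text{for all }i.$$
If the angle between $\theta$ and $\theta_u$ is less than $e_u$, then $\|\theta-\theta_u\|_2<e_u$. The voter $(u,\theta)$ then strictly prefers $h$ to every $h_i$. Such directions make up a fraction $e_u/\pi$ of the circle, so Theorem 7 gives $\mathbb E[e_z]\le32\pi/n$.

For $\hat h=\sum_i\omega_i(z)h_i$ we have $\phi_u(\hat h)=p_u$. Hence
$$\|\Phi(\hat h)-\Phi(h)\|_1=\mathbb E\|p_z-\phi_z(h)\|_1\le\frac{32\sqrt2\,\pi}n\le\frac{143}n.$$
For a mixture $h\in\Delta\mathcal H$, average the weights $\omega$ of its components. ∎

**Proof of Theorem 6.** Let $x$ and $z$ be independent and uniform on $\{0,1\}^k$, and let $\mathcal H$ consist of the coordinates of $x$. Put $X=2x-\mathbf 1$, $Z=2z-\mathbf 1$, $W=\langle X,Z\rangle$ and $y=\mathbf 1[W>0]$. Khintchine's inequality gives
$$\mathbb E[yW]=\tfrac12\mathbb E|W|\ge\sqrt{k/8}.$$
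Since $X_jZ_j=4x_jz_j-2x_j-2z_j+1$, the hypothesis gives $|\mathbb E[(y-\hat f)W]|\le9k\alpha\le\sqrt{k/32}$. Therefore $\mathbb E[\hat fW]\ge\sqrt{k/32}$.

Let $b$ be the length of $S$, and let $\nu=\mathbb E[X\mid S]$. Measuring information in nats, Pinsker's inequality gives
$$\mathbb E\|\nu\|_2^2\le2\sum_jI(X_j;S)\le2b\ln2.$$
The vector $Z$ is symmetric and independent of $(X,S)$. Hence
$$\mathbb E[\hat fW]=\mathbb E[\hat f\langle\nu,Z\rangle]\le\tfrac12\mathbb E|\langle\nu,Z\rangle|\le\tfrac12\sqrt{2b\ln2}.$$
Comparing the two bounds gives $b\ge k/(16\ln2)\ge k/12$. ∎

**Proof of Remark 2.** The population has two halves, which the features distinguish. In the first, the feature is a fair bit equal to $y$ and to every $z_g$. In the second, $x=z$ is uniform on $\{0,1\}^k$ and $y$ is an independent fair bit. Let $h_j$ predict $y$ on the first half and $1-x_j$ on the second. For statistical parity, $D_j(h)=\frac12(\Pr[h=z_j]-\frac12)$. So $D_j(h_j)=0$, and $\mathrm{err}(h_j)=1/4$.

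Suppose the decision depends only on a score of length at most $k/6$. Apply Lemma 3 to the second half, treating the complement of the decision as a guess. For some $j$, every such decision equals $z_j$ with probability at least $1/4$ there. If $|D_j|\le\epsilon$, the decision must then err with probability at least $1/4-4\epsilon$ on the first half. Its error exceeds that of $h_j$ by at least $1/8-2\epsilon$. ∎

### A.4 Proof of Theorem 1

Profiles lie in a bounded subset of a finite-dimensional space. Any class $\mathcal H$ therefore has a finite subclass that approximates the profile of each of its members within $\epsilon/2$ in $\ell_1$. The same approximation then holds for mixtures.

Apply Theorem 2 to this subclass with $m=\lceil4/\epsilon\rceil$, or Theorem 5 with $n=\lceil286/\epsilon\rceil$. Since errors and disparities are 1-Lipschitz in the profile, this gives the two upper bounds. The lower bounds follow from Proposition 1, and from Theorem 4 with $k=\lfloor c^2/(400\epsilon)\rfloor$. ∎

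## B Out of Sample Guarantees

**Proof of Theorem 3, second part.** An *audit at level $\xi$* of a family of functions draws a fresh sample on which all empirical means are accurate to $\xi/4$, and finds the largest empirical mean. If this mean is at most $3\xi/4$, then all true means are at most $\xi$ and the audit passes. Otherwise the audit returns a function whose true mean is at least $\xi/2$.

*Step 2.* We use the boosting procedure of Hébert-Johnson et al. (2018). Start from $\hat f=1/2$, and audit the functions $\pm(y-\hat f)w$ at level $\xi=\epsilon^2$, where $w$ ranges over the tests in Step 2. For fixed $\hat f$, the rules $\hat h_\lambda$ are homogeneous halfspaces in $(\sigma,z-\beta)$, so they have VC dimension at most $k+1$. An audit therefore uses polynomially many samples and $O(k)$ oracle calls.

If the audit returns $\pm(y-\hat f)w$, replace $\hat f$ by $\hat f\pm\xi w/2$, clipped to $[0,1]$. This lowers $\mathbb E(y-\hat f)^2$ by at least $\xi^2/4$. The initial value is $1/4$, so there are at most $\epsilon^{-4}$ updates. The result is a function of $(S_t,z)$, and it is evaluated by replaying the updates.

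*Step 3.* Start from $s=s_t$, and audit the functions $(v_t-s)(h-s)$, for $h\in\mathcal H$, at level $\kappa$. These functions are bounded by 2. An audit uses polynomially many samples and one oracle call, with weights $v_t-s$.

If the audit returns $h$, replace $s$ by $s+\frac\kappa2(h-s)$. This stays in $\Delta\mathcal H$ and lowers $\|v_t-s\|^2$ by at least $\kappa^2/4$. The initial value is at most $4\eta^2/\epsilon^2=\epsilon^4$, so there are at most $16\epsilon^{-4}$ updates.

Over all $T$ rounds there are $O(\epsilon^{-8})$ audits of each kind. A union bound over them completes the proof. ∎

The committee can also be learned without estimating anything separately in each of the $2^k$ cells.

**Proposition 2.** *Let $\mathcal X$ and $\mathcal H$ be finite. From $\mathrm{poly}(\log|\mathcal X|,\log|\mathcal H|,k,1/\epsilon,\log(1/\delta))$ samples one can find, with probability $1-\delta$, a committee of $\lceil143/\epsilon\rceil$ models whose predictions are $16\epsilon$-sufficient for all of our notions.*

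*Proof.* We use the multiplicative weights argument of Hardt and Rothblum (2010). Maintain a distribution $\tilde{\mathcal D}$ on triples $(x,z,y)$, initially uniform. In each round, apply Theorem 5 to $\tilde{\mathcal D}$. This gives a committee, and a post-processing $\hat h$ for each $h\in\mathcal H$. With $z_0=1$, consider the functions
$$Q=\pm(\hat h-h)\,z_g\,\mathbf 1[y=b],\qquad h\in\mathcal H,\quad 0\le g\le k,\quad b\in\{0,1\}.$$
Each has mean at most $\epsilon$ under $\tilde{\mathcal D}$. Estimate all of their means under $\mathcal D$, to within $\epsilon$, from a fresh sample.

If every estimate is at most $3\epsilon$, stop. The true means are then at most $4\epsilon$. So $\hat h$ and $h$ differ by at most $8\epsilon$ in error and by at most $16\epsilon$ in every disparity. Averaging extends these bounds to $\Delta\mathcal H$.

Otherwise some $Q$ satisfies $\mathbb E_{\mathcal D}Q-\mathbb E_{\tilde{\mathcal D}}Q\ge\epsilon$. Reweight $\tilde{\mathcal D}$ in proportion to $e^{\epsilon Q}$. By Hoeffding's lemma, $\mathrm{KL}(\mathcal D\,\|\,\tilde{\mathcal D})$ falls by
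$$\epsilon\,\mathbb E_{\mathcal D}Q-\ln\mathbb E_{\tilde{\mathcal D}}e^{\epsilon Q}\ge\epsilon^2/2.$$
The divergence is initially at most $\ln(2^{k+1}|\mathcal X|)$, so there are at most $2\epsilon^{-2}\ln(2^{k+1}|\mathcal X|)$ updates. Hoeffding's inequality, with a union bound over rounds and functions $Q$, gives the sample bound. ∎
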